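# EXCEPTIONAL POINTS OF SEQUENTIAL DENSITY ESTIMATORS WITH INDICATOR KERNELS

Claude

*Autonomous unpublished manuscript*

**SUMMARY.** A sequential density estimator produces a trajectory $(f_n(x))_{n\ge1}$ at every point $x$. For indicator kernels, and arbitrary bandwidths below a fixed constant, the probability that some trajectory has a given property is shown to equal an explicit capacity up to constant factors. For uniform observations on a torus this is proved for every Borel property when the window is a cube, and for every monotone one when the window is convex. For densities on an interval that are bounded above and away from zero, it is proved for every monotone Borel property, which may depend on $x$. Dvoretzky's covering problem is the case of the zero trajectory. A dimension formula and a series test for sign changes of the error are deduced in the uniform case.

## 1. INTRODUCTION

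Density estimators that can be updated one observation at a time were studied by Yamato (1971) and Deheuvels (1974). Prakasa Rao (1979) constructed them from the delta-families of Walter and Blum (1979). He obtained mean square bounds and normal approximations at individual points, and described the extremes of a Gaussian process having the covariance of the estimator. Such results leave a basic question open. A behaviour of the sequence $(f_n(x))$ may have probability zero at each fixed $x$ and still occur somewhere. Which behaviours do?

For Prakasa Rao's first example of a delta-family, $f_n(x)$ is a normalized count of the random intervals covering $x$. Whether some trajectory is identically zero is then the covering problem of Dvoretzky (1956). It was solved by Shepp (1972) for the circle, by Kahane (1990) for its compact subsets, by Anttila and Myllyoja (2026) for arbitrary distributions on the line, and by Zhou (2026) for balls in a torus. The wider question of how a point can be covered is attributed to Carleson. Fan and Kahane (1993), Fan (2002) and Barral and Fan (2005) answered it for particular weighted sums and growth rates. We know of no earlier exact criterion for general properties of the trajectory.

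We give such a criterion. The main difficulty is that the set of windows covering $x$ is not a Markov process in $x$. However, entrances into windows can be compensated from the left and exits from the right, and for uniform observations the compensators cancel up to a controllable error. This adapts the forward-backward method for reversible Markov processes of Lyons and Zheng (1988). For a non-uniform density we first cut the windows at random, which gives an inequality of the type in Kipnis and Varadhan (1986).

Our lower bounds use the second moment method of Billard (1965), and we follow Anttila and Myllyoja in using measurable selection. Similar questions are treated for tree-indexed processes by Evans (1992) and Pemantle and Peres (1995), and for randomly refreshed sequences by Benjamini, Häggström, Peres and Steif (2003).

Section 2 introduces the capacity. Uniform observations are treated in Section 3 and non-uniform densities in Section 4. Section 5 works out an example.

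## 2. SEQUENTIAL ESTIMATION AND CAPACITY

Let $W\subset\mathbb R^d$ be either the cube $U=[0,1)^d$ or a bounded open convex set of volume one. Put $\delta_t(x)=t^{-d}1_W(x/t)$. Given independent observations $X_i$ with density $f$ and bandwidths $h_i>0$, let $\gamma_n=\sum_{i\le n}h_i^d$ and
$$f_n(x)=\frac1{\gamma_n}\sum_{i\le n}h_i^d\,\delta_{h_i}(x-X_i)=\frac1{\gamma_n}\sum_{i\le n}\chi_i(x),\qquad \chi_i(x)=1\{x\in X_i+h_iW\}.\tag{2.1}$$
The trajectory at $x$ and the *pattern* $\chi(x)=(\chi_i(x))\in\Omega=\{0,1\}^{\mathbb N}$ determine each other. We work in one of two settings.

**(U)** The $X_i$ are uniform on $T=\mathbb R^d/\mathbb Z^d$, and $h_i\operatorname{diam}W\le1/4$ for all $i$.

**(D)** $d=1$, $W=[0,1)$ and $T=[a,b)$. Also $0<m\le f\le M$ on $[a-\sup h_i,\,b]$, and $Mh_i\le1/4$ for all $i$.

The bandwidths need not decrease. Unless otherwise stated, constants $c,C$ depend only on $W$ under (U), and only on $m,M,b-a$ under (D). Write $p_i(x)=1-q_i(x)=E\chi_i(x)$. This function is continuous, bounded away from zero, and at most $1/4$.

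For a Borel set $G\subset T\times\Omega$, let
$$H(G)=\{(x,\chi(x))\in G\text{ for some }x\in T\}.$$
By the Jankov–von Neumann theorem (Kechris, 1995, Theorem 18.1), $H(G)$ is universally measurable, and on it such a point $x=\xi$ can be selected in a universally measurable way.

For a probability measure $\nu$ on $T\times\Omega$, put
$$Z_N^\nu=\int\prod_{i\le N}\frac{1\{\chi_i(x)=\omega_i\}}{P(\chi_i(x)=\omega_i)}\,d\nu(x,\omega).$$
This is a martingale, so the quantities
$$E(Z_N^\nu)^2=\iint\prod_{i\le N}\frac{P(\chi_i(x)=\omega_i,\ \chi_i(y)=\omega_i')}{P(\chi_i(x)=\omega_i)\,P(\chi_i(y)=\omega_i')}\,d\nu(x,\omega)\,d\nu(y,\omega')\tag{2.2}$$
increase to a limit $\mathcal I(\nu)$. The kernels are bounded and continuous, so $\mathcal I$ is weakly lower semicontinuous. Define
$$\operatorname{Cap}(G)=\sup\{1/\mathcal I(\nu):\nu(G)=1\}.$$

**Lemma 2.1 :** $P(H(G))\ge\operatorname{Cap}(G)$ *for every Borel set $G$.*

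*Proof :* Let $\nu(G)=1$ and $\mathcal I(\nu)<\infty$. Draw $(x,\omega)$ from $\nu$. Then draw the $X_i$ independently, each conditioned on $\chi_i(x)=\omega_i$. The resulting law of the sample is carried by $H(G)$ and has density $Z_N^\nu$ on $\sigma(X_1,\dots,X_N)$. By $L^2$ martingale convergence it has a density $Z$ with $EZ^2=\mathcal I(\nu)$. Hence $1=(EZ1_{H(G)})^2\le\mathcal I(\nu)P(H(G))$. ∎

Call $G$ *monotone* if there is $e\in\Omega$ such that a point $(x,\omega)\in G$ stays in $G$ whenever any collection of the $\omega_i$ is replaced by the corresponding $e_i$. The same definition applies to subsets of $\Omega$. One-sided statements are monotone. Examples are "$\liminf f_n(x)<f(x)$", "$f_n(x)\ge b_n(x)$ for all large $n$", and "$\sum a_i\chi_i(x)<\infty$" with $a_i\ge0$.

**Lemma 2.2 :** *Suppose that $P(H(G))\le C\operatorname{Cap}(G)$ for all compact monotone $G$ depending on $x$ and finitely many $\omega_i$. Then the same holds for all monotone Borel $G$.*

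*Proof :* Let $\varepsilon>0$. Inner regularity of the law of $(\xi,\chi(\xi))$ gives a compact $K\subset G$ with $P(H(K))\ge P(H(G))-\varepsilon$. The monotone hull of $K$ lies in $G$ and is a continuous image of $K\times\Omega$. So we may take $K$ monotone.

Let $K_N$ consist of the points that agree with a point of $K$ in $x,\omega_1,\dots,\omega_N$. These compact monotone sets decrease to $K$, and $P(H(K))\le C\operatorname{Cap}(K_N)$. A weak limit of nearly optimal measures on the $K_N$ is carried by $K$. By lower semicontinuity, $\operatorname{Cap}(K_N)\to\operatorname{Cap}(K)$. ∎

The same proof, with $x$ omitted, applies to subsets of $\Omega$ and any lower semicontinuous energy.

**Lemma 2.3 :** *Let $(I_i)_{i\le N}$ and $(I_i^*)_{i\le N}$ be two families of independent random subsets of $T$. Suppose that for every $i$ and every nonempty Borel set $D$,*
$$P(I_i\cap D\ne\emptyset)\le P(I_i^*\cap D\neq\emptyset),\qquad P(D\subset I_i)\ge P(D\subset I_i^*).\tag{2.3}$$
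*Then the graph of $(1_{I_i^*}(x))_{i\le N}$ is at least as likely as that of $(1_{I_i}(x))_{i\le N}$ to meet a given monotone Borel set $G$.*

*Proof :* Replace one set at a time, conditioning on the others. Let $D_j$ be the set of $x$ at which $G$ is met when the $i$-th coordinate is given the value $j$. If $e_i=1$, then $G$ is met exactly when $D_0\ne\emptyset$ or $I_i$ meets $D_1$. If $e_i=0$, it is met exactly when $D_1\neq\emptyset$ or $D_0\not\subset I_i$. In both cases (2.3) applies. ∎

For finite $S\subset\mathbb N$, let
$$\Lambda_S=\sum_{i\in S}\frac1{h_i},\qquad \phi_S(x)=\prod_{i\in S}\frac{\chi_i(x)-p_i(x)}{\sqrt{p_i(x)q_i(x)}}.$$
Then $\phi_S(x)$ belongs to the space $\mathcal H_S$ of square integrable functions of $(X_i)_{i\in S}$ that are centred in each variable. These spaces are mutually orthogonal.

**Lemma 2.4 :** *For $S\ne\emptyset$,* $\ \sup_x\int_T|E\phi_S(x)\phi_S(y)|\,dy\le C\Lambda_S^{-d}$.

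*Proof :* Let $t=|x-y|$. Let $\rho_i$ be the correlation of $\chi_i(x)$ and $\chi_i(y)$, and let $P_{jk}$ be their joint probabilities. The covariance is $P_{11}P_{00}-P_{10}P_{01}$. Therefore
$$-2\sqrt{p_i(x)p_i(y)}\le\rho_i\le \frac{P_{11}}{\sqrt{p_i(x)p_i(y)}}\le(1-ct/h_i)_+ .$$
Under (D) we may take $c=m/M$. Under (U), considering chords parallel to $x-y$ shows that we may take $c=1/\operatorname{diam}W$. Thus $|\rho_i|\le\max(1-ct/h_i,\varepsilon_i)$, where $\varepsilon_i\le\min(\frac12,Ch_i^d)$.

Let $S'=\{i\in S:\varepsilon_i>1-ct/h_i\}$. If $S'$ is empty, then $\prod_S|\rho_i|\le e^{-ct\Lambda_S}$. Otherwise put $h=\min_{S'}h_i$. Then $ct>h/2$ and $h\Lambda_{S'}\le|S'|$, so
$$\prod_S|\rho_i|\le Ch^d\,2^{-|S'|}e^{-h\Lambda_{S\setminus S'}/2}\le Ch^de^{-h\Lambda_S/2}\le C\Lambda_S^{-d}.$$
Integrate the sum of the two bounds over $y$. ∎

## 3. MARTINGALES RELATED TO THE ESTIMATOR

Let $I_i=[L_i,R_i)$, $i\le N$, be independent random subintervals of $[a,b)$, each empty with probability at least $1/2$. An empty interval has $L_i=R_i=\infty$. Put $\eta_i=1_{I_i}$ and $q_i=1-E\eta_i$.

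Let $w_i(x,\omega)$ be bounded Borel functions on $[a,b)\times\{0,1\}^N$, with $w_i$ not depending on $\omega_i$. Abbreviate $w_i(x,\eta(x))$ to $w_i(x)$, and set
$$\|w\|_*^2=\sum_i\int_a^bE\,w_i(x)^2\,dx .$$
For processes on $[a,b)$, write $F\approx F'$ if $\|\sup_x|F(x)-F'(x)|\|_2\le C\|w\|_*$.

**Lemma 3.1 :** *Let $\tau_i=L_i$ for all $i$, or $\tau_i=R_i$ for all $i$. Let $\Gamma_i$ be events such that the pairs $(I_i,\Gamma_i)$ are independent. Suppose that $P(\Gamma_i,\tau_i\in dx)=\beta_i(x)\,dx$ on $(a,b)$, with $\beta_i\le\beta$. Then*
$$\sum_iw_i(\tau_i)1\{\Gamma_i,\ a<\tau_i\le x\}\ \approx\ \int_a^x\sum_iw_i\,\frac{1-\eta_i}{q_i}\,\beta_i\,dy,\tag{3.1}$$
*with a constant depending only on $\beta$ and $b-a$.*

*Proof :* Take $\tau_i=L_i$, and use the filtration that reveals $(I_i,\Gamma_i)$ at time $L_i$. The process $1\{\Gamma_i,a<L_i\le x\}$ has intensity $\beta_i(x)1\{L_i\ge x\}/P(L_i\ge x)$. Almost surely no other coordinate of $\eta$ changes at its jump. Hence the left side of (3.1) minus
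$$\int_a^x\sum_iw_i(y)\frac{1\{L_i>y\}}{P(L_i>y)}\beta_i(y)\,dy$$
is a martingale. Since $w_i(y)$ is independent of $I_i$, its final variance is $\sum_i\int Ew_i^2\beta_i\le\beta\|w\|_*^2$. Doob's inequality bounds its supremum.

What remains is $\int_a^x\sum_iw_i\zeta_i\beta_i\,dy$, where
$$\zeta_i(y)=\frac{1\{L_i>y\}}{P(L_i>y)}-\frac{1-\eta_i(y)}{q_i(y)} .$$
The variable $\zeta_i(y)$ is bounded by 2, has mean zero, and vanishes when $\eta_i(y)=1$. Given $\eta(y)$, the $\zeta_i(y)$ are therefore independent and centred. So $E(\sum w_i\zeta_i\beta_i)^2\le4\beta^2\sum Ew_i^2$. By the Cauchy–Schwarz inequality in $y$, the supremum of the remainder has second moment at most $4\beta^2(b-a)\|w\|_*^2$.

For right ends, reflect the interval, and write a sum over $(a,x]$ as the total minus the sum over $(x,b)$. ∎

For a function $u$ of the pattern, let $D_iu$ be its value with $\omega_i=1$ minus its value with $\omega_i=0$.

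Consider uniformly placed arcs of lengths $h_i\le1/4$ on the circle, and let $u$ depend on finitely many coordinates. The process $u(\chi(x))$ jumps by $D_iu$ at the left end of the $i$-th arc, and by $-D_iu$ at its right end. On each quarter of the circle, Lemma 3.1 applies to both kinds of jump, with $w_i=D_iu$ and $\beta_i=1$. The right sides of (3.1) cancel. Hence
$$E\sup_xu(\chi(x))^2\le C\Big(Eu^2+\sum_iE(D_iu)^2\Big),\tag{3.2}$$
where the expectations on the right refer to the law of $\chi(0)$.

For the rest of this section the observations are uniform on the torus. Write $v_i=h_i^d$ and
$$\psi_S(\omega)=\prod_{i\in S}\frac{\omega_i-v_i}{\sqrt{v_i(1-v_i)}}.$$
We pass to $d$ dimensions by iterating (3.2), as Cairoli (1970) iterated Doob's inequality.

**Lemma 3.2 :** *Let $W=U$ and $h_i\le1/4$. For every finite sum $u=\sum c_S\psi_S$,*
$$E\sup_xu(\chi(x))^2\le C\sum_S(1+\Lambda_S)^dc_S^2 .$$

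*Proof :* Work with bounded Borel functions $F$ of $X=(X_1,\dots,X_N)$. Let $E_i$ integrate out $X_i$, and put
$$\mathcal L=\sum_ih_i^{-1}(1-E_i),\qquad J=(1+\mathcal L)^{-1/2}=\pi^{-1/2}\int_0^\infty t^{-1/2}e^{-t}e^{-t\mathcal L}\,dt .$$
The operator $J$ is a convex combination of products of the $E_i$. So it is positive and commutes with simultaneous translation of all the $X_i$.

Let $\mathcal C_j$ be the class of functions that depend on the $j$-th coordinates $X_{ij}$ only through the indicators $1\{-X_{ij}\in[0,h_i)\}$. For $F\in\mathcal C_j$, let $\mathcal M_jF$ be the supremum of $|F|$ over simultaneous translations in direction $j$. Rational translations suffice, so $\mathcal M_jF$ is Borel. The operator $J$ preserves each $\mathcal C_k$, and $\mathcal M_j$ maps $\mathcal C_j\cap\mathcal C_k$ into $\mathcal C_k$.

For $F\in\mathcal C_j$, condition on all coordinates other than the $j$-th and apply (3.2). Since $h_i(1-h_i)E(D_iF)^2\le\|F-E_iF\|_2^2$, we obtain $\|\mathcal M_jF\|_2^2\le C\langle F,(1+\mathcal L)F\rangle$. Thus $\|\mathcal M_jJF\|_2\le C\|F\|_2$.

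Now $u(\chi(0))=J^dg$, where $g=\sum(1+\Lambda_S)^{d/2}c_S\phi_S(0)$ lies in every $\mathcal C_j$. Positivity gives $\mathcal M_jJF\le J\mathcal M_jF$. Hence
$$\sup_x|u(\chi(x))|=\mathcal M_1\cdots\mathcal M_dJ^dg\le(\mathcal M_1J)\cdots(\mathcal M_dJ)g,$$
and the right side has norm at most $C\|g\|_2$. ∎

For a probability measure $Q$ on $\Omega$, let $\hat Q(S)=\int\psi_S\,dQ$. For $r>0$ and Borel $B\subset\Omega$, define
$$\mathcal E_r(Q)=\sum_S\frac{\hat Q(S)^2}{(1+\Lambda_S)^r},\qquad \operatorname{Cap}_r(B)=\sup_{Q(B)=1}\frac1{\mathcal E_r(Q)} .\tag{3.3}$$
The energy $\mathcal E_r$ is lower semicontinuous, and
$$\mathcal E_r(Q)=\lim_N\int_0^\infty\frac{t^{r-1}e^{-t}}{\Gamma(r)}\iint\prod_{i\le N}\big(1+e^{-t/h_i}\psi_i(\omega)\psi_i(\omega')\big)\,dQ\,dQ\,dt .\tag{3.4}$$
The factors in (3.4) are non-negative. So conditioning $Q$ on a set of positive measure keeps its energy finite.

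**Theorem 3.3 :** *Assume* (U), *and let $B\subset\Omega$ be Borel. If $W=U$, or if $B$ is monotone, then*
$$c\operatorname{Cap}_d(B)\le P\big(\chi(x)\in B\text{ for some }x\big)\le C\operatorname{Cap}_d(B),\tag{3.5}$$
*where the positive constants $c,C$ depend only on $W$.*

*Proof :* For $\nu=dx\otimes Q$ we have $Z_N^\nu=\sum_{S\subset\{1,\dots,N\}}\hat Q(S)\int\phi_S(x)\,dx$. Orthogonality and Lemma 2.4 give $\mathcal I(\nu)\le C\mathcal E_d(Q)$. The lower bound follows from Lemma 2.1.

*The upper bound for cubes.* This part uses only $h_i\le1/4$. Suppose that the event $H$ in (3.5) has positive probability, and let $Q$ be the law of the selected pattern $\chi(\xi)$ given $H$. Put
$$u=\sum_{S\subset\{1,\dots,N\}}\frac{\hat Q(S)}{(1+\Lambda_S)^d}\,\psi_S,\qquad s_N=\int u\,dQ .$$
Then $s_N$ increases to $\mathcal E_d(Q)$. By Lemma 3.2,
$$s_N^2\le E\big[\sup_xu(\chi(x))^2\mid H\big]\le Cs_N/P(H).$$
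Hence $\mathcal E_d(Q)\le C/P(H)$, as required.

*The upper bound for open convex windows.* We use the maximum norm. Since $W$ is convex and contains a ball, comparison with its dilates gives a constant $K$ such that every set $A$ of diameter $t\le2$ satisfies
$$|A-W|\le1+Kt,\qquad\Big|\bigcap_{x\in A}(x-W)\Big|\ge1-Kt .\tag{3.6}$$
Put $R=4+4K$ and $\varepsilon=1/(2R)$. We claim that for every bounded nonempty $A$,
$$|\varepsilon A-W|\le|A-U|,\qquad\Big|\bigcap_{x\in A}(\varepsilon x-W)\Big|\ge\Big|\bigcap_{x\in A}(x-U)\Big| .\tag{3.7}$$

Let $t$ be the diameter of $A$. The last volume in (3.7) is at most $(1-t)_+$, so the second inequality follows from (3.6).

For the first we may take $A$ finite, because $W$ is open. Join two points of $A$ when their distance is less than one. Over the connected components, the right side is additive and the left side is subadditive. So we may take $A$ connected. Slicing along a coordinate that realizes the diameter gives $|A-U|\ge1+t$. With (3.6), this settles the case $t\le2R$.

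If $t>2R$, choose a maximal $2R$-separated subset $x_1,\dots,x_n$ of $A$. By (3.6), $|\varepsilon A-W|\le n(1+2K)$. For each $j$ and each integer $k\ge0$ with $2k+2\le R$, connectedness provides a point of $A$ whose distance from $x_j$ lies in $[2k,2k+1)$. All these points are more than one apart. Hence $|A-U|\ge n(R/2-1)=n(1+2K)$, which proves (3.7).

On $[0,\varepsilon/2]^d$, compare the sets $X_i+h_iW$ with the sets $\{x:x/\varepsilon\in X_i+h_iU\}$. Applying (3.7) to $A=D/(\varepsilon h_i)$ gives (2.3). The torus is covered by a bounded number of translates of $[0,\varepsilon/2]^d$. So Lemma 2.3 and the result for cubes prove the upper bound for monotone $B$ depending on finitely many coordinates. Lemma 2.2 completes the proof. ∎

*Remark :* The capacity (3.3) does not involve $W$. Thus, under (U), all convex windows of unit volume admit the same monotone behaviours. For $B=\{0\}$, (3.4) shows that the torus is covered almost surely if and only if
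$$\int_0^\infty t^{d-1}e^{-t}\prod_i\Big(1+\frac{v_i}{1-v_i}e^{-t/h_i}\Big)dt=\infty .$$
For arcs and balls, this case is the problem solved by Shepp and by Zhou.

The exceptional set $E_B=\{x:\chi(x)\in B\}$ can now be measured by the familiar device of intersecting it with an independent random set. Call $B$ a *tail set* if it is unaffected by changes in finitely many coordinates.

**Theorem 3.4 :** *Under the assumptions of Theorem 3.3, let $B$ be a tail set. Then almost surely*
$$\dim_HE_B=\sup\{\alpha\in(0,d):\operatorname{Cap}_{d-\alpha}(B)>0\},$$
*where $\sup\emptyset=\dim_H\emptyset=0$.*

*Proof :* Fix $\alpha\in(0,d)$; constants may now depend on $\alpha$. Let $V$ be the set left uncovered by independent additional windows $h_n'W$ of volumes $v_n'=\alpha/(dn)$, $n\ge n_0$, where $n_0$ is large enough for (U).

By (3.6), a set of diameter $t$ meets $V$ with probability at most $\exp\{-\sum v_n'(1-Kt/h_n')_+\}\le Ct^\alpha$ (we may take $K\ge1$). So $V$ almost surely misses a given Borel set of dimension less than $\alpha$. For the additional windows, the kernel in (2.2) at $\omega=\omega'=0$ is at most $C|x-y|^{-\alpha}$. By Frostman's lemma and Lemma 2.1, $V$ meets a given Borel set of dimension greater than $\alpha$ with positive probability.

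Apply Theorem 3.3 to the two sequences of windows together, with the set $B\times\{0\}$. In (3.4), the additional windows contribute the factor
$$\prod_n\Big(1+\frac{v_n'}{1-v_n'}e^{-t/h_n'}\Big)\asymp\max(1,t^{-\alpha}).$$
So the energy of the product of $Q$ with the point mass at zero is comparable to $\mathcal E_{d-\alpha}(Q)$. It follows that $P(E_B\cap V\ne\emptyset)>0$ exactly when $\operatorname{Cap}_{d-\alpha}(B)>0$. Finally, $\{P(E_B\cap V\neq\emptyset\mid X_1,X_2,\dots)>0\}$ is a tail event. The zero-one law, applied for all rational $\alpha$, gives the result. ∎

## 4. NON-UNIFORM DENSITIES

When $f$ is not constant, both the law of the pattern and the natural test functions vary with $x$. This produces a drift that Lemma 3.1 alone does not control. We deal with it by cutting the windows.

**Theorem 4.1 :** *Assume* (D). *For every monotone Borel set $G\subset[a,b)\times\Omega$,*
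$$\operatorname{Cap}(G)\le P\big((x,\chi(x))\in G\text{ for some }x\big)\le C\operatorname{Cap}(G),$$
*where $C$ depends only on $m$, $M$ and $b-a$.*

*Proof :* The lower bound is Lemma 2.1. For the upper bound, subdivide the interval so that $M(b-a)\le1/8$. By Lemma 2.2 we may assume that $G$ depends only on $x,\omega_1,\dots,\omega_N$.

*Step 1: cutting.* Cut $I_i=[X_i,X_i+h_i)\cap[a,b)$ into half-open pieces at the points of an independent Poisson process of intensity $M/p_i(x)$. Record which ends of each piece are cuts. Cuts inside $I_i$ have mean density $M$. So the expected number of pieces is at most $Mh_i+2M(b-a)\le1/2$.

Let $I_i^*$ be a single random interval whose law is the mean measure of the pieces, with the remaining mass placed on the empty set. Take the $I_i^*$ independent, and put $\eta_i=1_{I_i^*}$. The following facts hold.

(a) For each $x$, $\eta(x)$ has the law of $(\chi_i(x))_{i\le N}$.

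(b) The inequalities (2.3) hold. Indeed, if $I_i$ meets $D$ then at least one piece does, and at most one piece can contain $D$.

(c) On $(a,b)$, the left end of $I_i^*$ has density $f(x)+M$, and the right end has density $f(x-h_i)+M$. In each case cuts account for the term $M$.

(d) In the natural forward filtration, $I_i^*$ ends in a cut with intensity $M\eta_i(x-)/p_i(x)$.

To verify (d), let $[L,R)$ be the interval. Mecke's formula for the Poisson process gives, for every Borel $\varphi\ge0$,
$$E\,\varphi(L,R)1\{R\text{ is a cut}\}=\int_a^bE\big[\varphi(L,y)1\{L<y\le R\}\big]\frac{M\,dy}{p_i(y)},$$
which identifies the compensator.

Now sum $w_i$ over the right ends that are cuts. By (d) and Doob's inequality, this sum is $\approx M\int\sum w_i\eta_i/p_i$; the martingale has variance $M\|w\|_*^2$. By (c) and Lemma 3.1, it is also $\approx M\int\sum w_i(1-\eta_i)/q_i$. Therefore
$$\int_a^x\sum_iw_i\Big(\frac{\eta_i}{p_i}-\frac{1-\eta_i}{q_i}\Big)dy\ \approx\ 0 .\tag{4.1}$$

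*Step 2: energy bounds.* Let $Z$ be a bounded Borel function of $X_1,\dots,X_N$, and put
$$u(x,\omega)=E[Z\mid\chi_j(x)=\omega_j,\ j\le N].$$
Let $Z_S$ be the projection of $Z$ on $\mathcal H_S$. Since $u(x,\chi(x))=\sum_S\langle Z_S,\phi_S(x)\rangle\phi_S(x)$, we have
$$\sum_iE(D_iu)^2=\sum_S\langle Z_S,\phi_S(x)\rangle^2\sum_{i\in S}\frac1{p_iq_i}\le C\sum_S\Lambda_S\langle Z_S,\phi_S(x)\rangle^2 .$$
For $S\ne\emptyset$, Schur's test and Lemma 2.4 give $\int\langle Z_S,\phi_S(x)\rangle^2dx\le C\|Z_S\|_2^2/\Lambda_S$. Hence
$$\|Du\|_*\le C\|Z\|_2 .\tag{4.2}$$
By (a), the norm $\|\cdot\|_*$ is the same for the cut and the uncut intervals.

Let $u_i^0$ be $u$ with $\omega_i=0$. Let $z_i^+(x,\omega)$ be the expectation of $Z$, with $X_i$ replaced by $x$, given $\chi_j(x)=\omega_j$ for $j\ne i$. Define $z_i^-$ in the same way, with $X_i$ replaced by $x-h_i$. Put
$$\alpha_i^+=f(x)(z_i^+-u_i^0),\qquad\alpha_i^-=f(x-h_i)(z_i^--u_i^0).$$

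Apply Lemma 3.1 to the left ends of the uncut intervals, and let $\Delta$ be the final difference between the two sides of (3.1). By Fubini's theorem, $E[Z\Delta]=\sum_i\int E[w_i\alpha_i^+]\,dx$. Taking $w=\alpha^+$ gives $\|\alpha^+\|_*^2\le C\|Z\|_2\|\alpha^+\|_*$. The right ends are treated in the same way. Thus
$$\|\alpha^\pm\|_*\le C\|Z\|_2 .\tag{4.3}$$

*Step 3: the maximal inequality.* The indicator $1\{\chi_j(x)=\omega_j,\ j\le N\}$ changes only at the ends of the windows. Summing its jumps and using Fubini's theorem shows that $E[Z;\ \chi_j(x)=\omega_j,\ j\le N]$ is absolutely continuous in $x$, with derivative
$$\sum_i(2\omega_i-1)\big(f(x)z_i^+-f(x-h_i)z_i^-\big)\prod_{j\ne i}P(\chi_j(x)=\omega_j).$$
Note that $p_i'(x)=f(x)-f(x-h_i)$. Put $g_i=\alpha_i^+-\alpha_i^--p_i'D_iu$. The quotient rule gives, almost everywhere,
$$\partial_xu=\sum_ig_i\Big(\frac{\omega_i}{p_i}-\frac{1-\omega_i}{q_i}\Big)-\sum_ip_i'\,D_iu\,\frac{1-\omega_i}{q_i}.\tag{4.4}$$

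The increment of $u(x,\eta(x))$ is the integral of (4.4) plus the sum of the jumps. By (c) and Lemma 3.1 with $w=Du$, the sum of the jumps is
$$\approx\int_a^x\sum_ip_i'\,D_iu\,\frac{1-\eta_i}{q_i}\,dy .$$
This cancels the second term of (4.4). The first term is controlled by (4.1) with $w=g$. Finally, $\|u(a,\eta(a))\|_2\le\|Z\|_2$. With (4.2) and (4.3), we obtain
$$E\sup_xu(x,\eta(x))^2\le C\,EZ^2 .\tag{4.5}$$

*Step 4: conclusion.* Let $\pi$ be the probability that the graph of $\eta$ meets $G$. By (b) and Lemma 2.3, $\pi\ge P(H(G))$, and we may assume $\pi>0$.

Let $\nu$ be the conditional law of a selected point $(\xi,\eta(\xi))\in G$. Extend it to $T\times\Omega$ by conditionally independent Bernoulli$(p_i(\xi))$ coordinates for $i>N$. Take $Z=Z_N^\nu$, which is bounded. Then $\mathcal I(\nu)=EZ^2=\int u\,d\nu$. By (4.5),
$$\mathcal I(\nu)^2\le\pi^{-1}E\sup_xu(x,\eta(x))^2\le C\,\mathcal I(\nu)/\pi .$$
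Hence $\pi\le C/\mathcal I(\nu)\le C\operatorname{Cap}(G)$. ∎

*Remark :* Theorems 3.3 and 4.1 are statements about the pattern. They therefore also cover Yamato's estimator with an indicator kernel, and any other choice of positive weights. They do not cover kernels other than indicators. We do not know whether monotonicity can be dropped from Theorem 4.1, or from Theorem 3.3 for general convex windows.

## 5. AN EXAMPLE: SIGN CHANGES OF THE ERROR

Assume (U) with $d=1$ and $W=[0,1)$, so that $f_n$ is unbiased for $f=1$. We ask whether there is a point at which the estimate eventually stays on one side of the true value. In this section constants may depend on $(h_n)$.

Suppose that $h_n$ decreases and $\gamma_n\to\infty$. Fix a sign, and put $Y_n=\pm\sum_{i\le n}(\omega_i-h_i)$, with $\omega$ distributed as $\chi(0)$. For $r\ge1$ and $0=\theta_0\le\theta_1\le\cdots$, let
$$\tau=\min\{n:Y_n<-r-\theta_n\},\qquad V_n=Y_{n\wedge\tau}+r+1+\theta_{n\wedge\tau}\ge0 .$$
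We bound the tail of $\tau$ by an argument in the style of Denisov, Sakhanenko and Wachtel (2018). First,
$$EV_n-EV_{n-1}=(\theta_n-\theta_{n-1})P(\tau>n-1).$$
Next, Harris's inequality and the central limit theorem give, for $n\ge1$,
$$EV_n\ge E[Y_n^+]\,P(\tau>n)\ge c\,\gamma_{n+1}^{1/2}P(\tau>n).$$
Iterating these two relations yields
$$P(\tau>n)\le C(r+1)\gamma_{n+1}^{-1/2}\exp\Big\{C\sum_{j\le n}(\theta_j-\theta_{j-1})\gamma_j^{-1/2}\Big\}.\tag{5.1}$$

**Theorem 5.1 :** *Let the observations be uniform on the circle. Let $h_n\le1/4$ be decreasing and regularly varying of index $-s$, where $0<s<1$. If*
$$\sum_nh_n^2\gamma_n^{-1/2}=\infty,\tag{5.2}$$
*then almost surely $\gamma_n(f_n(x)-1)$ is unbounded above and below at every $x$. If the series converges, then almost surely this sequence tends to $+\infty$ at some points and to $-\infty$ at others.*

*Proof :* Suppose that the series converges. Take $r=1$ and $\theta=0$. Then $V_n/2$ is the density martingale of a probability measure $Q$ on $\Omega$. Group the terms of (3.3) according to $n=\max S$, and use $\Lambda_S\ge1/h_n$. By (5.1),
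$$\mathcal E_1(Q)\le1+\sum_nh_nE(V_n-V_{n-1})^2\le1+\sum_nh_n^2P(\tau>n-1)<\infty .$$
Since $V_\tau<1$, we have $Q(\tau=\infty)\ge1/2$. On the other hand, $P(\tau=\infty)=0$. So the densities tend to infinity $Q$-almost everywhere on $\{\tau=\infty\}$. Thus the tail set $\{Y_n\to\infty\}$ has positive $Q$-measure, and hence positive capacity. Theorem 3.3 and the zero-one law give the second assertion.

Now assume (5.2). Let $n_k$ be the first $n$ with $\gamma_n\ge4^k$, and put $a_k=2^kh_{n_k}$. The terms of (5.2) with $n_k<n\le n_{k+1}$ add up to at most $4a_k$. So $\sum a_k=\infty$.

Choose $0<\kappa<1/2$ with $(1-s)(1+2\kappa)<1$. Fix $r\ge1$, on which constants may now depend, and set
$$\theta_{j,k}=4^{-k\kappa}\gamma_j^{1/2+\kappa},\qquad u_k=\Big(1-\max_{1\le j\le n_k}\frac{(-Y_j-r)_+}{\theta_{j,k}}\Big)_+ .$$
Then $u_k=1$ on $B_r=\{\inf_jY_j\ge-r\}$. Also $|D_iu_k|\le1/\theta_{i,k}$ for $i\le n_k$, and $D_iu_k=0$ for larger $i$.

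Both $u_k$ and $D_iu_k$ vanish outside the event
$$\{Y_j\ge-r-1-\theta_{j,k}\text{ for all }j\le n_k\}.$$
For these boundaries the sum in (5.1) with $n=n_k$ is bounded uniformly in $k$. So the event has probability at most $C2^{-k}$.

By Karamata's theorem, $\sum_{i\le n}\gamma_i^{-1-2\kappa}\le Cn\gamma_n^{-1-2\kappa}\le C\gamma_n^{-2\kappa}/h_n$. Consequently, for $k\le l$,
$$Eu_ku_l+\sum_iE|D_iu_k\,D_iu_l|\le C\,\frac{4^{\kappa(l-k)}\,2^{-l}}{h_{n_k}}=C\,\frac{2^{-(1-2\kappa)(l-k)}}{a_k}.$$
Let $u=\sum_{k\le K}a_ku_k$ and $A_K=\sum_{k\le K}a_k$. The last bound shows that the right side of (3.2) is at most $CA_K$. Since $u=A_K$ on $B_r$,
$$P(\chi(x)\in B_r\text{ for some }x)\le C/A_K\to0 .$$
This holds for both signs and every integer $r\ge1$, which proves the first assertion. ∎

*Example :* Let $h_n=\frac14n^{-s}$ with $0<s<1$. Almost surely the error changes sign infinitely often at every point if and only if $s\le1/3$. The order $n^{-1/3}$ considered by Prakasa Rao (1979) is therefore exactly critical. For decreasing $h_n\sim n^{-1/3}(\log n)^{-\lambda}$ with $h_n\le1/4$, the same conclusion holds if and only if $\lambda\le2/3$.
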